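# On the complexity of sparse linear programs: treewidth $\tau$ in $\tilde O(m\tau^{\omega-1})$ operations per halving of the duality gap

Claude

*Autonomous unpublished manuscript*

A randomized interior point method is given for linear and convex quadratic programs with $m$ inequality constraints. Started near a suitably weighted central path, it halves the path parameter with one sparse factorization and an expected number of further operations that is nearly linear in the structural size of the factors. For a linear program the factorization is a thin QR factorization with explicit orthogonal factor. This holds for every sparsity pattern of full rank and every elimination order, in exact real arithmetic.

If a tree decomposition with bags of size at most $\tau$ is given, a halving costs $\tilde O(m\tau^{\omega-1})$ expected operations, where $\omega$ is an exponent of matrix multiplication. Up to logarithms, this is the standard cost of forming and factoring the normal equations once. The best previous bound was $\tilde O(m\tau^{(\omega+1)/2})$. No starting point is needed if a bound on some optimal primal–dual solution is known and approximate feasibility is accepted.

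## 1. Introduction

We study the program

$$(\mathscr P)\qquad \min\{f(x):=c^{\mathrm T}x+\tfrac12x^{\mathrm T}Qx \mid A^{\mathrm T}x\le b,\ x\in\mathbb R^n\}=:f^*,$$

where $A=(a_1,\dots,a_m)$ is an $n\times m$ matrix and $Q$ is symmetric positive semidefinite. The case of main interest is $Q=0$, in which the dual is the standard form linear program

$$(\mathscr D)\qquad \min\{b^{\mathrm T}\mu\mid A\mu+c=0,\ \mu\ge0\}.$$

Except in Theorem 3 we assume $m\ge2$, $\operatorname{rank}A=n$ and $a_i\ne0$ for all $i$. Products $u\circ v$ and inverses $u^{-1}$ of vectors are componentwise, and $e=(1,\dots,1)^{\mathrm T}$.

Let $\mathscr Z$ be the affine space of triples $z=(x,s,\mu)$ with

$$A^{\mathrm T}x+s=b,\qquad Qx+A\mu+c=0. \tag{1.1}$$

Any two of its points satisfy

$$(s-s')^{\mathrm T}(\mu-\mu')=(x-x')^{\mathrm T}Q(x-x')\ge0, \tag{1.2}$$

so the *gap* $s^{\mathrm T}\mu$ is a convex function on $\mathscr Z$. If $s,\mu\ge0$, then $f(x)\ge f^*\ge-b^{\mathrm T}\mu-\frac12x^{\mathrm T}Qx$, and the two bounds differ by the gap.

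Given weights $w_i\ge1$ with sum $W$, the weighted central path consists of the points of $\mathscr Z$ with $s,\mu>0$ and $s\circ\mu=rw$, $r>0$. We use its wide neighbourhood (cf. [15])

$$\mathscr N(r):=\{z\in\mathscr Z\mid s,\mu>0,\ \ s\circ\mu\ge rw,\ \ s^{\mathrm T}\mu\le30Wr\}. \tag{1.3}$$

A *halving* is the passage from $\mathscr N(r)$ to $\mathscr N(r/2)$.

Sonnevend, Stoer and Zhao [17] bounded the number of linear extrapolation steps along the central path by a curvature integral. They obtained $O(m^\alpha)$ steps per halving with $\alpha<\frac12$ for special classes of programs, and showed that $\alpha\ge\frac13$ in general. They also observed that their implementation spent more than one sparse factorization on each step, and suggested trading factorizations for cheaper iterations with an old factor. Both matters belong to one question: how much more does a sparse linear program cost than one sparse least squares problem? We show that, per halving and compared with an explicit QR factorization, it costs only a polylogarithmic factor more.

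To state this, call two variables *adjacent* if they occur in a common constraint or are joined by a nonzero entry of $Q$. This defines a graph $G$. An *elimination forest* is a rooted forest on the variables in which, of any two adjacent variables, one is an ancestor of the other. The elimination tree of any pivot order is an example. The support of $a_i$ lies on a path to a root. We denote its lowest variable by $j(i)$, and the number of variables on the path from $j(i)$ to the root by $h_i$.

With the variables numbered in postorder, a *factorization* is the computation of $L$ and $F$ for a given positive diagonal matrix $D$, where

$$\tilde A:=AD,\qquad H:=Q+\tilde A\tilde A^{\mathrm T}=LL^{\mathrm T},\qquad F:=\tilde A^{\mathrm T}L^{-\mathrm T}, \tag{1.4}$$

and $L$ is lower triangular. Row $i$ of $F$ has $h_i$ structural entries. For $Q=0$, the identity $\tilde A^{\mathrm T}=FL^{\mathrm T}$ is the thin QR factorization, and at central points $FF^{\mathrm T}$ is the projection $M(r)$ of [17].

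Theorem 1 says that, for any weights $w_i\ge h_i$, a halving takes one factorization and

$$O(W\log^5W) \tag{1.5}$$

further operations in expectation. For $w_i=h_i$, the number $W$ is just the size of $F$. Theorem 2 deduces that, given a tree decomposition of $G$ with bags of size at most $\tau$, a halving along the ordinary central path has total expected cost

$$\tilde O(m\tau^{\omega-1}). \tag{1.6}$$

Here $\omega\in(2,3]$ is any constant such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations, and $\tilde O$ hides powers of $\log(m+n)$. Theorem 3 replaces the starting point by a bound on an optimal solution.

Dong, Lee and Ye [7] obtained $\tilde O(m\tau^2)$ in place of (1.6). Gu and Song [11] improved this to $\tilde O(m\tau^{(\omega+1)/2})$; see [12] for quadratic programs. These methods take short steps and update a factorization as the scaling changes. Their exponent of $\tau$ would remain $\frac32$ even as $\omega\to2$, when (1.6) becomes linear in the size $m\tau$ of the input. For programs on three-dimensional grids we obtain $\tilde O(n^{5/3})$, where [6] gives $\tilde O(n^{11/6})$. The reuse of a factor through quasi-Newton updates was analysed in [9], with iteration bounds weaker than those for Newton steps.

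For dense programs, Jiang, Kyng and Zöcklein [13] recently reached $m^{\omega+o(1)}$, completing the line of work begun in [5]. Their method is the closest to ours. They too freeze one projection for a constant factor reduction of $r$, parametrize the pairs with prescribed products by one vector, and make random coordinate steps. Our residual (2.3) is essentially that of their fixed point equation. They solve this equation to high accuracy, by a process of $\tilde O(m^2)$ coordinate steps that is implemented with the dense projection matrix.

The new point here is that the equation need not be solved. With equal weights, we make only $O(m\log m)$ multiplicative coordinate steps and take the time average of the iterates. The integral of each component of the residual telescopes to a logarithm, so the average is nearly feasible in *every* constraint. The number of steps is small enough that each may read a whole row of $F$. Unequal weights then make expensive rows rare.

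The telescoping argument comes from multiplicative weights methods for matrix games [10, 4]. Pairs of the form $(u,u^{-1})$ also underlie log-domain methods [16]. Random sketches arranged in a tree were used for sparse programs in [7].

We count arithmetic operations, square roots, comparisons and draws of uniform random numbers at unit cost. Bit complexity is not treated, and the constants have not been tuned. Note also that (1.4) includes $F$, which for some patterns costs substantially more than $L$ alone. Its cost is included in all total bounds, in particular in (1.6).

## 2. Description of the algorithm

Fix $z^0\in\mathscr N(r)$. Put $d_i:=(\mu_i^0/s_i^0)^{1/2}$ and compute (1.4) with $D=\operatorname{diag}(d_i)$. This factorization is kept during the whole halving. We use the scaled variables and the inner product

$$\hat s_i:=\frac{d_is_i}{\sqrt{rw_i}},\qquad \hat\mu_i:=\frac{\mu_i}{d_i\sqrt{rw_i}},\qquad \langle u,u'\rangle:=\sum_iw_iu_iu_i',$$

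so that $s^{\mathrm T}\mu=r\langle\hat s,\hat\mu\rangle$. At $z^0$ both scaled vectors equal the same vector $v$, and (1.3) gives

$$v\ge e,\qquad\langle v,v\rangle\le30W. \tag{2.1}$$

Let $\Omega:=\operatorname{diag}(\sqrt{w_i})$. For $p\in\mathbb R^m$ define a triple $z(p)$, affine in $p$, by

$$y:=F^{\mathrm T}\Omega(p-2v),\quad x:=x^0-\sqrt r\,L^{-\mathrm T}y,\quad \hat s:=v+\Omega^{-1}Fy,\quad\hat\mu:=p-\hat s. \tag{2.2}$$

The state of the algorithm is a vector $u>0$, which stands for the scaled pair $(u,u^{-1})$. This pair has the right products but in general violates (1.1). We put $p(u):=u+u^{-1}$, take $y$ from (2.2) with $p=p(u)$, and define the residual

$$\xi(u):=v-u+\Omega^{-1}Fy. \tag{2.3}$$

Thus $z(p(u))$ has the scaled vectors

$$\hat s=u+\xi,\qquad\hat\mu=u^{-1}-\xi. \tag{2.4}$$

Let $g(u):=\langle u+\xi,u^{-1}-\xi\rangle$ be its scaled gap, and let $\Psi(u):=\langle e,p(u)\rangle$.

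**Lemma 1.** *For all $p$ we have $z(p)\in\mathscr Z$. For all $u>0$,*

$$g(u)=W-\langle u-u^{-1},\xi\rangle-\langle\xi,\xi\rangle\qquad\text{and}\qquad g(u)\ge\Psi(u)-30W. \tag{2.5}$$

**Proof.** By (2.2),

$$s-s^0=\sqrt r\,D^{-1}Fy=-A^{\mathrm T}(x-x^0).$$

Moreover $\sqrt r\,\tilde A\Omega(p-2v)=-H(x-x^0)$ and $\sqrt r\,\tilde AFy=-\tilde A\tilde A^{\mathrm T}(x-x^0)$. Hence

$$A(\mu-\mu^0)=\sqrt r\,\tilde A\big(\Omega(p-2v)-Fy\big)=-Q(x-x^0),$$

and $z(p)\in\mathscr Z$. The identity in (2.5) follows by expanding $g$. Finally, (1.2) gives $\langle\hat s-v,\hat\mu-v\rangle\ge0$, that is, $g\ge\langle v,p(u)\rangle-\langle v,v\rangle$. Now use (2.1) and $p(u)>0$. □

Each constraint is updated at its own rate

$$\lambda_i(u):=12\,(u_i+u_i^{-1}+\xi_i^2). \tag{2.6}$$

It would be too expensive to keep all these rates up to date. The algorithm therefore draws indices according to a *rule* $u\mapsto\hat\lambda(u)>0$ and corrects by rejection. The rule is *admissible* if $\lambda(u)\le\hat\lambda(u)\le4\lambda(u)$ for all $u$. Put

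$$T:=100+24\lceil\log_2W\rceil,\qquad N:=\lceil2^{17}WT\rceil.$$

**Algorithm 1** (one trial). Set $u:=e$ and $t:=0$. While $t<T$, repeat the following.

1. Put $\Delta:=1/\sum_i\hat\lambda_i(u)$. The current state is regarded as held for the time $\Delta$, and $t$ is increased by $\Delta$.
2. Draw an index $i$ with probability $\Delta\hat\lambda_i(u)$. If the sum of the weights $w_i$ over all draws so far exceeds $N$, stop with failure.
3. With probability $\min\{1,\lambda_i/\hat\lambda_i\}$ *accept* the draw and replace $u_i$ by $u_i(1+\xi_i/\lambda_i)$.

After the loop, let $\bar p$ be the time average of $p(u)$ over $[0,t]$, and set

$$z^+:=\tfrac14z^0+\tfrac34z(\bar p).$$

The trial succeeds if $z^+\in\mathscr N(r/2)$.

Since $\lambda_i\ge12(2+\xi_i^2)$, we have $|\xi_i/\lambda_i|\le\frac1{24}$, so $u$ stays positive.

**Algorithm 2.** Given $z^0\in\mathscr N(r)$, compute the factorization and make independent trials until one succeeds. Replace $(z^0,r)$ by $(z^+,r/2)$, and continue until $r$ is as small as required.

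Success is tested explicitly, so randomness affects only the running time and not the correctness of the output.

## 3. Estimation of the total number of coordinate steps

In this section the weights $w_i\ge1$ are arbitrary.

**Lemma 2.** *For every admissible rule, Algorithm 1 succeeds with probability at least $3/40$.*

**Proof.** We first run the loop without the failure test in step 2. Quantities belonging to pass $k=0,1,\dots$ carry the index $k$, and $K$ is the number of passes.

In one pass, coordinate $i$ is changed with probability $\Delta\lambda_i$. Using $(1+\eta)^{-1}\le1-\eta+2\eta^2$ for $|\eta|\le\frac12$, we find for the next state $u'$, conditionally on the past,

$$\mathbb E\,u_i'=u_i(1+\Delta\xi_i),\qquad \mathbb E\,\frac1{u_i'}\le\frac1{u_i}\Big(1-\Delta\xi_i+\frac{2\Delta\xi_i^2}{\lambda_i}\Big). \tag{3.1}$$

The rates (2.6) bound the last term in two ways:

$$\frac{2\xi_i^2}{u_i\lambda_i}\le\frac{\xi_i^2}6,\qquad\frac{2\xi_i^2}{\lambda_i}\le\frac16. \tag{3.2}$$

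*The gap and the work.* Put $V:=g+30W+\frac12\langle\xi,\xi\rangle$. By (3.1), the first bound in (3.2) and the identity in (2.5),

$$\mathbb E\,\Psi(u')-\Psi(u)\le\Delta\big(\langle u-u^{-1},\xi\rangle+\tfrac16\langle\xi,\xi\rangle\big)\le\Delta(31W-V). \tag{3.3}$$

By the inequality in (2.5), $V\ge\Psi+\frac12\langle\xi,\xi\rangle\ge\frac1{24}\sum_iw_i\lambda_i$. The conditional expectation of the weight of the drawn index therefore satisfies

$$1\le\Delta\sum_iw_i\hat\lambda_i\le96\,\Delta V. \tag{3.4}$$

We have $\Psi(e)=2W$, and the total time never exceeds $T+1$ because $\Delta\le1$. Sum (3.3) over $k<\min\{K,l\}$ and let $l\to\infty$. Then (3.4) shows that $\mathbb EK<\infty$, and Fatou's lemma gives

$$\mathbb E\Big[\Psi(u_K)+\sum_{k<K}\Delta_kV_k\Big]\le2W+31W(T+1)\le32WT. \tag{3.5}$$

By Markov's inequality, with probability at least $\frac15$,

$$\Psi(u_K)+\sum_{k<K}\Delta_kV_k\le40WT. \tag{3.6}$$

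By (3.4) and (3.5), the expected total weight of the drawn indices is at most $3072\,WT$. So it exceeds $N$ with probability less than $\frac1{40}$.

*The average residual.* By (3.1), the second bound in (3.2) and $1+a\le\exp a$, both

$$u_{k,i}\exp\Big(-\sum_{l<k}\Delta_l\xi_{l,i}\Big)\qquad\text{and}\qquad u_{k,i}^{-1}\exp\Big(\sum_{l<k}\Delta_l\big(\xi_{l,i}-\tfrac16\big)\Big) \tag{3.7}$$

are positive supermartingales with initial value 1. With probability at least $\frac9{10}$, all $2m$ of them are at most $20m$ at $k=K$.

Hence, with probability at least $\frac15-\frac1{40}-\frac1{10}=\frac3{40}$, this bound and (3.6) both hold and the failure test is never triggered. We show that the trial then succeeds.

Let $t\ge T$ be the final time, and let bars denote time averages. By (3.6), $u_{K,i}$ and $u_{K,i}^{-1}$ are at most $40WT$. The bound on (3.7) now gives

$$t\,|\bar\xi_i|\le t/6+\ln(800\,mWT)\le t/3, \tag{3.8}$$

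because $m\le W$, $\ln(800W^2)\le T/12$ and $\ln T\le T/12$.

*The new point.* Since $z(\cdot)$ is affine, $z(\bar p)$ is the time average of the points $z(p(u_k))$. By (2.4) its scaled vectors are $\bar u+\bar\xi$ and $\overline{u^{-1}}-\bar\xi$. From $v\ge e$ and (3.8),

$$\hat s^+\ge\tfrac34\,\bar u>0,\qquad\hat\mu^+\ge\tfrac34\,\overline{u^{-1}}>0.$$

The Cauchy–Schwarz inequality gives $\bar u_i\,\overline{u_i^{-1}}\ge1$. Therefore $s^+\circ\mu^+\ge\frac9{16}rw\ge\frac r2w$.

By convexity of the gap and (3.6), the scaled gap of $z(\bar p)$ is at most

$$\bar g\le\bar V-30W\le10W.$$

By convexity again, the gap of $z^+$ is at most $(\frac14\cdot30+\frac34\cdot10)Wr=30W\cdot\frac r2$. Thus $z^+\in\mathscr N(r/2)$. □

For $w=e$ a trial makes $O(m\log m)$ draws. If the matrix $FF^{\mathrm T}$ is formed, one can take $\hat\lambda=\lambda$ and update all of $\xi$ in $O(m)$ operations per draw. Lemma 2 thus already gives $O(m^\omega+m^2\log m)$ expected operations per halving for dense programs, the exponent obtained in [13]. For sparse programs we must avoid touching all of $\xi$, although one step may change every component.

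## 4. Estimation of the cost of a coordinate step

From now on $w_i\ge h_i$. Eliminating a leaf of the forest creates fill only among its ancestors. By induction, $L_{kj}\ne0$ only if $k=j$ or $k$ is an ancestor of $j$. This relation is transitive, so the same holds for $L^{-1}$. Hence row $i$ of $F$, which is $d_i(L^{-1}a_i)^{\mathrm T}$, is supported on the path from $j(i)$ to the root.

Number the constraints in increasing order of $j(i)$. Subtrees are intervals in postorder, so column $j$ of $F$ is supported on an *interval* of constraints,

$$I_j:=\{i\mid j(i)\text{ lies in the subtree of }j\}.$$

Each $i$ belongs to exactly $h_i$ of these intervals, and so $\sum_j|I_j|\le W$.

Bisect $\{1,\dots,m\}$ repeatedly down to single indices. This gives a binary tree of fewer than $2m$ intervals, called *nodes*, of depth $\ell=\lceil\log_2m\rceil$. Put

$$\gamma:=\frac1{4(\ell+1)},\qquad\kappa:=6\gamma^{-2}\big\lceil\log_2\big(160m(N+1)\big)\big\rceil=O(\log^3W).$$

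For each trial choose new vectors $\Pi_1,\dots,\Pi_m\in\mathbb R^\kappa$ with independent entries $\pm\kappa^{-1/2}$, both signs being equally likely. For a node $I$ and a state $u$ let

$$\sigma_I:=\sum_{i\in I}p_i(u)+\Big\|\sum_{i\in I}\xi_i\Pi_i\Big\|_2^2>0. \tag{4.1}$$

Call $\Pi$ *accurate at $u$* if, for every node $I$, the squared norm in (4.1) lies between $(1-\gamma)\sum_{i\in I}\xi_i^2$ and $(1+\gamma)\sum_{i\in I}\xi_i^2$. For one fixed vector and $\gamma\le\frac12$, such a two-sided bound fails with probability at most $2\exp(-\kappa\gamma^2/6)$; see [1]. For each fixed $u$ it follows that

$$\Pr(\Pi\text{ is not accurate at }u)\le\frac1{40(N+1)}. \tag{4.2}$$

To draw an index, descend from the root. At a node with children $I',I''$, move to $I'$ with probability $\sigma_{I'}/(\sigma_{I'}+\sigma_{I''})$. Let $\pi_i$ be the probability of arriving at $i$; it is computed along the way. The rule we use is

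$$\hat\lambda_i:=24\,\sigma_{\rm root}\,\pi_i,\qquad\text{so that}\quad\Delta=\frac1{24\,\sigma_{\rm root}}. \tag{4.3}$$

The states depend on draws made with $\Pi$, so (4.2) cannot be applied to them directly. The rejection in step 3 removes this dependence.

**Lemma 3.** *With the rule (4.3), Algorithm 1 succeeds with probability at least $1/20$.*

**Proof.** Suppose $\Pi$ is accurate at $u$. Then $12\sigma_I$ equals $\sum_{i\in I}\lambda_i$ up to a factor in $[1-\gamma,1+\gamma]$. Multiplying along the descent gives

$$\Big|\ln\frac{\hat\lambda_i}{2\lambda_i}\Big|\le(\ell+1)\ln\frac{1+\gamma}{1-\gamma}\le\frac23<\ln2,$$

so $\lambda(u)\le\hat\lambda(u)\le4\lambda(u)$.

Define an *ideal* rule that equals (4.3) at states where $\Pi$ is accurate and equals $\lambda$ elsewhere. It is admissible for every $\Pi$. By Lemma 2 the ideal trial succeeds with probability at least $3/40$.

Continue the ideal process indefinitely, and record only its initial state and its states after accepted draws. From a state $u$, the next accepted index is $i$ with probability $\lambda_i(u)/\sum_l\lambda_l(u)$, whatever $\Pi$ is. The recorded sequence is therefore independent of $\Pi$. By (4.2), $\Pi$ is accurate at its first $N+1$ states with probability at least $39/40$.

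A successful ideal trial makes at most $N$ draws. When driven by the same random numbers, the actual and the ideal trial coincide as long as $\Pi$ is accurate. So the actual trial succeeds with probability at least $\frac3{40}-\frac1{40}$. □

**Lemma 4.** *Given $F$, a trial with the rule (4.3), including the test for success, can be carried out in $O(W\log^5W)$ operations.*

**Proof.** For every node $I$ and every $j$ with $I\cap I_j\ne\emptyset$, precompute

$$\phi_{I,j}:=\sum_{i\in I\cap I_j}w_i^{-1/2}F_{ij}\Pi_i .$$

There are at most $(\ell+1)W$ such pairs, and summing from the leaves upward costs $O(\kappa\ell W)$.

Call such a pair $(I,j)$ *covered* if $I$ has a parent and that parent is contained in $I_j$. Otherwise call it *exposed*. For fixed $j$, at most two nodes on each level meet $I_j$ without being contained in it. So each $j$ belongs to only $O(\ell)$ exposed pairs. We list the covered pairs by node and the exposed pairs by column.

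We maintain $u$, the vector $y$ of (2.2), and for each node the sum $\sum_{i\in I}p_i$ and the vector

$$\chi_I:=\sum_{i\in I}(v_i-u_i)\Pi_i+\sum_{j:\,(I,j)\text{ exposed}}y_j\phi_{I,j}.$$

These can be initialized in $O(\kappa\ell W)$ operations. By (2.3),

$$\sum_{i\in I}\xi_i\Pi_i=\chi_I+\sum_{j:\,(I,j)\text{ covered}}y_j\phi_{I,j}. \tag{4.4}$$

Consider a descent ending at $i$. Apart from the root, it evaluates $\sigma_I$ at no more than $2\ell$ nodes, each having a parent that contains $i$. A covered pair $(I,j)$ at such a node has $i\in I_j$, so the last sum in (4.4) has at most $h_i$ terms. The descent therefore costs $O(\kappa\ell h_i)$. The exact value of $\xi_i$, needed in step 3, is obtained from (2.3) in $O(h_i)$ operations.

If $u_i$ changes, at most $h_i$ components $y_j$ change, and each of them enters $O(\ell)$ vectors $\chi_I$. Besides these, only the nodes containing $i$ need an update. This again costs $O(\kappa\ell h_i)$. The time integral of $p_i$ is brought up to date only when $u_i$ changes, and once at the end.

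The total weight of all draws is at most $N+W$, and $h_i\le w_i$. So the loop costs $O(\kappa\ell N)=O(W\log^5W)$. Finally, $\hat s^+$ and $\hat\mu^+$ are obtained from (2.2) in $O(W)$ operations, and they suffice to test (1.3). □

After a successful trial, $x^+$ is recovered by one substitution with $L^{\mathrm T}$, which we count with the factorization. By Lemma 3 the expected number of trials is at most 20. We have proved the following.

**Theorem 1.** *Let an elimination forest for $(\mathscr P)$, weights $w_i\ge h_i$, a point of $\mathscr N(R)$ and $0<\delta<R$ be given. Algorithm 2 computes a point of $\mathscr N(r)$ with $r\le\delta$ in $\lceil\log_2(R/\delta)\rceil$ halvings. Each halving takes one factorization (1.4) and an expected number $O(W\log^5W)$ of further operations.* □

For $w_i=h_i$ the factorization itself produces $W$ entries. The whole halving then costs at most a factor $O(\log^5W)$ more than the factorization.

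## 5. Estimation of the cost of the factorization

We use nested dissection [14] in multifrontal form [8]. The tools of this section are standard (see also [7, 11]), but we need $F$ as well as $L$, so we give the proofs.

A *separator tree* is a rooted binary tree whose vertices $q$ carry disjoint, possibly empty blocks $B_q$ that cover the variables. Adjacent variables must lie in the same block or in two blocks on a common path to the root. Arranging each block as a chain gives an elimination forest.

Let $h$ be the largest number of variables on a path to the root, so that $h_i\le h$. Let $C_q$ be the set of variables in proper ancestors of $q$ that are adjacent to a variable in the subtree of $q$. Put $\tau_q:=\max\{1,|B_q|+|C_q|\}\le h$, and let $m_q$ be the number of constraints with $j(i)\in B_q$.

**Lemma 5.** *Given a separator tree, a factorization costs*

$$O\Big(h\sum_q(m_q+\tau_q)\,\tau_q^{\omega-2}\Big) \tag{5.1}$$

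*operations.*

**Proof.** Process the vertices from the leaves upward. At $q$, form a matrix indexed by $B_q\cup C_q$ as the sum of three contributions:

- the terms $d_i^2a_ia_i^{\mathrm T}$ with $j(i)\in B_q$, all of which are supported on this set;
- the entries of $Q$ on this set that have at least one index in $B_q$;
- the Schur complements passed up by the children $q'$, which are indexed by $C_{q'}\subseteq B_q\cup C_q$.

Eliminating $B_q$ gives the blocks $L_{B_qB_q}$ and $L_{C_qB_q}$, and a Schur complement on $C_q$. Forming the matrix costs $O((m_q+\tau_q)\tau_q^{\omega-1})$. The elimination and the inversion of $L_{B_qB_q}$ cost $O(\tau_q^\omega)$ by block recursion [3].

Next compute $Y:=L^{-\mathrm T}$ from the root downward. With single subscripts denoting sets of rows and $E$ the identity matrix, the equation $L^{\mathrm T}Y=E$ reads

$$Y_{B_q}=L_{B_qB_q}^{-\mathrm T}\big(E_{B_q}-L_{C_qB_q}^{\mathrm T}Y_{C_q}\big).$$

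All these rows are supported on the at most $h$ variables of the path from $q$ to the root. The step therefore costs $O(h\tau_q^{\omega-1})$.

Finally, the $m_q$ rows of $F=\tilde A^{\mathrm T}Y$ belonging to $q$ are the product of matrices of sizes at most $m_q\times\tau_q$ and $\tau_q\times h$. Cutting these into square blocks gives the cost $O(h(m_q+\tau_q)\tau_q^{\omega-2})$, which dominates the other terms. □

A *tree decomposition* of $G$ is a tree of sets of variables, called bags, with two properties: every edge lies in a bag, and the bags containing any given variable form a nonempty subtree. As usual it is taken to have $O(n)$ bags. Let $\tau\le n$ bound their size.

**Lemma 6.** *From such a decomposition one can construct, in $\tilde O((m+n)\tau)$ operations, a separator tree with $O(n/\tau)$ vertices and $h=O(\tau\log^2(2n))$.*

**Proof.** Root the decomposition and assign each variable to the highest bag containing it. Traverse the bags in postorder, always visiting first the child whose subtree has the most assigned variables. Number the variables in this order for the duration of the proof. We claim that

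$$S_k:=\{j>k\mid j\text{ is adjacent to some }j'\le k\}$$

has at most $\tau(1+\log_2n)$ elements.

Let $X$ be the bag to which $k$ is assigned. Mark $X$, and mark each bag at which the path from the root to $X$ continues to a child other than the first. At each such turn the number of assigned variables in the subtree at least halves. So at most $1+\log_2n$ bags are marked.

The bags preceding $X$ form complete subtrees hanging from marked bags. Let $j\in S_k$ be adjacent to $j'\le k$. A bag containing both is at or below the bag assigned to $j'$, so it is $X$ or lies in one of these subtrees. The bag assigned to $j$ lies in none of these subtrees. Since the bags containing $j$ are connected, $j$ belongs to a marked bag. This proves the claim.

Now bisect $\{1,\dots,n\}$ repeatedly until the pieces have at most $\tau$ elements. The pieces form a binary tree with $O(n/\tau)$ vertices and depth $O(\log(2n))$. Let $J_j$ be the interval that ends at $j$ and begins at the smallest index among $j$ and its neighbours. Put $j$ into the block of the smallest piece containing $J_j$.

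If $j'<j$ are adjacent, then $J_j$ and $J_{j'}$ both contain $j'$, so their pieces are nested. Hence this is a separator tree. The block of a leaf has at most $\tau$ elements, and the block of a piece that is split after $k$ lies in $S_k$. This gives the bound on $h$. The intervals $J_j$ are found by scanning $A$ and $Q$, which have $O((m+n)\tau)$ nonzero entries. □

**Theorem 2.** *Let a tree decomposition of $G$ with bags of size at most $\tau$ be given, together with a point $z\in\mathscr Z$ such that*

$$s,\mu>0,\qquad s\circ\mu\ge Re,\qquad s^{\mathrm T}\mu\le30mR,$$

*for instance the point of the ordinary central path with parameter $R$. For $0<\delta<R$, a point of $\mathscr Z$ with $s,\mu>0$ and gap at most $30m\delta$ can be computed in an expected number*

$$\tilde O(m\tau^{\omega-1})\cdot\lceil\log_2(R/\delta)\rceil$$

*of operations.*

**Proof.** Take the separator tree of Lemma 6 and the equal weights $w_i=h$. Then $z\in\mathscr N(R/h)$ and $W=mh=\tilde O(m\tau)$. Since $\tau_q\le h$ and $n\le m$, the bound (5.1) is

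$$O\big((m+nh/\tau)h^{\omega-1}\big)=\tilde O(m\tau^{\omega-1}).$$

Apply Theorem 1 with $R/h$ and $\delta/h$. □

A single bag gives $\tilde O(mn^{\omega-1})$ per halving for dense programs. For $n\ll m\ll n^{7/2-\omega}$ this is below both the bound $m^{\omega+o(1)}$ of [13] and the bound $\tilde O(mn+n^{5/2})$ of [2]. When the separators shrink down the tree, (5.1) gives more than Theorem 2.

**Corollary.** *Fix $0<\alpha<1$. Let a separator tree of depth at most $\log_2n+O(1)$ be given, with $\tau_q+m_q=O((n/2^l)^\alpha)$ at every depth $l$. From a starting point as in Theorem 2, a halving costs $\tilde O(n^{1+\alpha}+n^{\alpha\omega})$ expected operations.*

**Proof.** Here $h=O(n^\alpha)$ and $m=O(n)$, so equal weights give $W=O(n^{1+\alpha})$. The sum in (5.1) is

$$O\Big(\sum_l2^l(n/2^l)^{\alpha(\omega-1)}\Big)=\tilde O(n+n^{\alpha(\omega-1)}).\qquad\square$$

For $\alpha>\frac12$ and $\omega\le\frac52$ this improves the exponent $\frac12+2\alpha$ of [6]. An example is a linear program on a cubic grid with a bounded number of constraints on the corners of each cell. Dissection by planes gives $\alpha=\frac23$ and the cost $\tilde O(n^{5/3})$.

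It remains to dispense with the starting point. The next theorem assumes neither full rank nor a nonempty interior, so equations may be included as pairs of inequalities.

**Theorem 3.** *Let a tree decomposition of $G$ with bags of size at most $\tau$ be given, together with numbers $\rho\ge1$ and $0<\varepsilon\le1$. Suppose that the entries of $A,b,c$ are at most $\rho$ in absolute value, and that $(\mathscr P)$ has an optimal solution $x^*$ with multipliers $\mu^*$ such that $\|x^*\|_\infty,\|\mu^*\|_\infty\le\rho$. Then in an expected number*

$$\tilde O\big((m+n)\,\tau^{\omega-1}\log(2\rho/\varepsilon)\big)$$

*of operations one can compute $x$ and $\mu\ge0$ with*

$$\|(A^{\mathrm T}x-b)^+\|_1\le\varepsilon,\qquad\|Qx+A\mu+c\|_1\le\varepsilon,$$

$$f(x)\le f^*+\varepsilon,\qquad-b^{\mathrm T}\mu-\tfrac12x^{\mathrm T}Qx\ge f^*-\varepsilon.$$

**Proof.** Put $a_0:=0$ and $b_0:=0$, and consider the program

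$$\min\{f(x)+\beta\theta\mid a_i^{\mathrm T}x-w_i\theta\le b_i\ \ (0\le i\le m),\ \ \pm x_j\le2\rho\ \ (1\le j\le n)\}, \tag{5.2}$$

where $\beta:=2\rho\sum_{i=0}^mw_i$. Here $w_i\ge1$ is the weight of constraint $i$, and the two bounds on $x_j$ have a common weight $w_j'\ge1$. The program has full rank and no zero constraint. Its pattern does not depend on the weights, and adding $\theta$ to every bag gives a tree decomposition for it. We take all weights equal to the number $h$ supplied by Lemma 6.

Let $\theta_0:=3m\rho^2$. Start from $x=0$ and $\theta=\theta_0$, with multipliers $\mu_i=2\rho$ for $0\le i\le m$, and with multipliers

$$\nu_j^\pm=w_j'\theta_0\mp\tfrac12(c+2\rho Ae)_j$$

for the bounds. These satisfy (1.1) for (5.2). We have $\theta_0\ge2\|b\|_\infty$ and $\theta_0\ge\|c+2\rho Ae\|_\infty$. So all slacks and multipliers are positive, and each product lies between $R$ and $3R$ times its weight, where $R:=\rho\theta_0$. The starting point is therefore in $\mathscr N(R)$.

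As in Theorem 2, $O(\log((m+n)\rho/\varepsilon))$ halvings, each of cost $\tilde O((m+n)\tau^{\omega-1})$, give a strictly feasible point with gap at most $\varepsilon$.

The point $x=x^*$, $\theta=0$ is optimal for (5.2), with multipliers $\mu^*$, $\nu^\pm=0$ and

$$w_0\mu_0^*=\beta-\sum_{i\ge1}w_i\mu_i^*\ge\beta/2.$$

Its gap is zero, and its slacks in the bounds are at least $\rho$. Apply (1.2) to this point and the computed one, and drop nonnegative terms. This gives

$$\tfrac12\beta\theta+\rho\,e^{\mathrm T}(\nu^++\nu^-)\le\varepsilon.$$

Now $\|(A^{\mathrm T}x-b)^+\|_1\le\theta\sum_iw_i\le\frac12\beta\theta$, and $Qx+A\mu+c=\nu^--\nu^+$. The two residual bounds follow.

The primal and dual objective values of (5.2) are within $\varepsilon$ of $f^*$. They equal $f(x)+\beta\theta$ and $-b^{\mathrm T}\mu-\frac12x^{\mathrm T}Qx-2\rho e^{\mathrm T}(\nu^++\nu^-)$. Since $\theta,\nu^\pm\ge0$, the last two bounds follow. □

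The starting point for (5.2) is valid for arbitrary weights. With $\theta$ as a new root of the elimination forest, it also provides a start for Theorem 1 with the weights $w_i=h_i$ of that program.

Finally, a dense system of $n$ linear equations is an instance of Theorem 3 with $m=2n$ and $\tau=n$. Any bound of the same form with an exponent of $\tau$ below $\omega-1$ would therefore solve dense linear systems to high accuracy with an exponent below $\omega$.

## References

[1] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *Journal of Computer and System Sciences* 66 (2003) 671–687.

[2] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," in: *Proceedings of STOC* (2021).

[3] J.R. Bunch and J.E. Hopcroft, "Triangular factorization and inversion by fast matrix multiplication," *Mathematics of Computation* 28 (1974) 231–236.

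[4] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Coordinate methods for matrix games," in: *Proceedings of FOCS* (2020).

[5] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[6] S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye, "Fast algorithms for separable linear programs," in: *Proceedings of SODA* (2024).

[7] S. Dong, Y.T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," in: *Proceedings of STOC* (2021).

[8] I.S. Duff and J.K. Reid, "The multifrontal solution of indefinite sparse symmetric linear equations," *ACM Transactions on Mathematical Software* 9 (1983) 302–325.

[9] J. Gondzio and F.N.C. Sobral, "Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming," arXiv:2208.08771 (2022).

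[10] M.D. Grigoriadis and L.G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters* 18 (1995) 53–58.

[11] Y. Gu and Z. Song, "A faster small treewidth SDP solver," arXiv:2211.06033 (2022).

[12] Y. Gu, Z. Song and L. Zhang, "Faster algorithms for structured linear and kernel support vector machines," in: *Proceedings of ICLR* (2025).

[13] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[14] R.J. Lipton, D.J. Rose and R.E. Tarjan, "Generalized nested dissection," *SIAM Journal on Numerical Analysis* 16 (1979) 346–358.

[15] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993) 964–981.

[16] F. Permenter, "Log-domain interior-point methods for convex quadratic programming," *Optimization Letters* 17 (2023).

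[17] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II," *Mathematical Programming* 52 (1991) 527–553.
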